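\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{tikz}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sh}{sh}
\newcommand{\Z}{\mathbb{Z}}
\title{The Size of Common Covers of Locally Indistinguishable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Leighton's theorem says that two finite connected graphs with the same computation trees have a common finite cover. We determine how large this cover has to be. For all sufficiently large $n$, the worst case over graphs with at most $n$ nodes is exactly $n\,g(n)$, where $g(n)=\exp((1+o(1))\sqrt{n\log n})$ is Landau's function. The lower bound comes from splitting cycles into unequal parts, which message passing cannot detect. The upper bound comes from a careful choice of port numbers. We also show that for fixed maximum degree $\Delta\ge3$ the worst case is $\Theta(n^{1+k})$, where $k$ is the number of primes below $\Delta$. In terms of the number $m$ of edges, we lower the constant in Shepherd's bound $\exp(2\sqrt{m\log m})$ from $2$ to its optimal value $1/\sqrt2$.
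\end{abstract}

\section{Introduction}

A message passing graph neural network (GNN) sees a graph only through the computation trees of its nodes. \citet{GJJ} used this to prove that such networks cannot decide properties such as girth and diameter. Their examples replace a long cycle by two shorter ones, which changes no computation tree. They also showed that a port numbering may reveal or hide the replacement, depending on how it is chosen, and they formalized indistinguishability through covering maps that respect ports.

Coverings account for all such examples. Two connected graphs of equal order are indistinguishable by message passing exactly when some finite graph covers both. This is a form of the theorem of \citet{Leighton}; see \citet{Bamberger}. If the graphs remain indistinguishable under some port numbering, then pairing their nodes gives a common cover with at most $n^2$ nodes. For general pairs, the size that is needed has remained open. The best explicit bound we know is due to \citet{Shepherd}: if $G$ has $m$ edges, then $G$ and $H$ have a common cover with at most
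\begin{equation}\label{shep}
2\,|H|\exp\big(2\sqrt{m\log m}\big)
\end{equation}
nodes. He leaves its sharpness unresolved, and we know of no earlier result that rules out a polynomial bound.

We settle this problem using the two devices of \citet{GJJ}, cycle splitting and the choice of ports. Their cycles are split into equal halves, so a double cover already identifies the two graphs. An unequal split is just as invisible to message passing, but it forces a large prime power to divide the number of sheets of every common cover. Many such constraints can be placed in one connected graph.

\textbf{Our contributions.} (1) We prove that the smallest common cover of two graphs with at most $n$ nodes has, in the worst case, exactly $n\,g(n)$ nodes for all large $n$. Here $g(n)$ is the largest order of a permutation of $n$ objects. The formula holds up to absolute constant factors for every $n$ (Proposition \ref{main}).

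(2) We give a construction of common covers whose size is controlled by the numbers of nodes of each type, however many edges there are (Proposition \ref{construct}).

(3) For each fixed maximum degree we find the exact polynomial order of growth. It is $n^2$ for degree $3$, $n^3$ for degrees $4$ and $5$, and $n^4$ for degrees $6$ and $7$ (Proposition \ref{degree}).

(4) We find the optimal constant in the exponent of \eqref{shep}, and the corresponding optimal bound in terms of the cycle rank (Proposition \ref{edges}).

Sections \ref{related} and \ref{prelim} contain earlier work and notation. Section \ref{lower} describes the graphs that need large covers, and section \ref{upper} gives the matching upper bounds. The main text explains the constructions. Complete proofs are in the Supplementary material.

\section{Related Work}\label{related}

\textbf{Local indistinguishability.} The use of coverings to prove impossibility results for anonymous networks goes back to \citet{Angluin}. Message passing GNNs are at most as discriminative as the Weisfeiler-Leman test, and can match it \citep{Xu,Morris}. \citet{Sato} added port numbers to GNNs, and \citet{GJJ} studied the limits of the resulting models. \citet{KV} showed that trees of depth $(2-o(1))n$ may be needed to tell two universal covers apart. We study the size of a finite witness that they agree.

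\textbf{Existence of common covers.} \citet{AG} treated regular graphs, and \citet{Leighton} the general case. Other proofs use tree lattices \citep{BK}, Haar measure \citep{Woodhouse} and groupoids \citep{Shepherd}. Our rule for joining nodes by differences of port numbers is Leighton's, in the form given by \citet{Neumann}. We apply it after a balanced edge coloring in the sense of \citet{deWerra}. Inside a single type we also use the classical factorizations of regular graphs, as in \citet{AG}.

\textbf{Size of common covers.} Two graphs that both cover a third graph have a common cover with at most $4|G||H|$ nodes \citep[Theorem 6.1]{Courcelle}. A minimal common cover need not be unique \citep{IP}. \citet[Theorem D]{Shepherd} derived \eqref{shep} from Leighton's construction, whose size is governed by a least common multiple of edge counts. An upper bound of Landau type, in the number of edges, is therefore due to him.

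\section{Preliminaries}\label{prelim}

We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and $\pi(x)$ counts the primes up to $x$. Graphs are finite and simple, and $|G|$ is the number of nodes of $G$. Nodes may carry features. Our upper bounds allow arbitrary features, and our lower bounds use none. A connected graph with $n$ nodes and $m$ edges has \emph{cycle rank} $m-n+1$.

A \emph{covering} $\phi:K\to G$ is a surjection on nodes that preserves features and maps the neighbors of each node $z$ bijectively onto the neighbors of $\phi(z)$. If $G$ is connected, all fibers have the same size, called the number of \emph{sheets}, and each component of $K$ also covers $G$.

Let $\tau_0(v)$ be the feature of $v$. Let $\tau_{\ell+1}(v)$ consist of $\tau_\ell(v)$ and the multiset of $\tau_\ell(u)$ over the neighbors $u$ of $v$. The \emph{type} of $v$ is the sequence $(\tau_\ell(v))_{\ell\ge0}$, which records its computation trees of all depths. We use three standard facts.
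\begin{itemize}
\item[(T1)] Coverings preserve types.
\item[(T2)] All nodes of type $i$ have the same number $d_{ij}$ of neighbors of type $j$.
\item[(T3)] Suppose the nodes of $G\sqcup H$ are partitioned into cells, and nodes in one cell have the same feature and the same number of neighbors in each cell. Then nodes in one cell have the same type.
\end{itemize}
Facts (T1) and (T3) follow by induction on $\ell$. Fact (T2) holds because the partition of a finite graph by $\tau_\ell$ stabilizes. For a set $S$ of types, $G[S]$ is the subgraph induced by the nodes with type in $S$.

\begin{definition}\rm
Connected graphs $G$ and $H$ are \emph{equivalent} if the same types occur in both. For such a pair, $\cov(G,H)$ is the least number of nodes of a graph that covers both, and $\sh(G,H)=\cov(G,H)/|H|$ is its number of sheets over $H$. We let $\lambda(n,n')$ be the maximum of $\cov(G,H)$ over equivalent pairs with $|G|\le n$ and $|H|\le n'$, and put $\lambda(n)=\lambda(n,n)$.
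\end{definition}

Equivalence is the same as having isomorphic universal covers. By (T1), it is necessary for a common cover. Let $n_i$ be the number of nodes of type $i$ in $G$, where $i$ ranges over the types that occur. Counting edges gives
\begin{equation}\label{balance}
n_id_{ij}=n_jd_{ji}.
\end{equation}
Throughout, $L=\lcm_i n_i$ and $\gamma=\gcd_i n_i$.

\emph{Landau's function} $g(x)$ is the largest least common multiple of positive integers with sum at most $x$. \citet{Landau} proved that
\begin{equation}\label{landau}
\log g(x)=(1+o(1))\sqrt{x\log x}.
\end{equation}
The \emph{prime-power factors} of an integer are the maximal prime powers dividing it. Pairwise coprime integers greater than $1$ have sum at most their product. Hence the prime-power factors of $\lcm(y_1,\dots,y_k)$ have sum at most $y_1+\dots+y_k$. In particular, $g(n)$ is the largest integer whose prime-power factors have sum at most $n$.

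\section{Lower bounds for common covers}\label{lower}

All our examples rest on one divisibility condition.

\begin{lemma}\label{divide}
Let $G$ and $H$ be equivalent, and let $S$ be a set of types. Suppose that $G[S]$ is connected and has $q$ nodes, and that $H[S]$ has a component with $c$ nodes, where $\gcd(c,q)=1$. Then $q$ divides the number of sheets over $H$ of every common cover.
\end{lemma}

For a prime power $q\ge7$, put $c=4$ if $3\mid q$, and $c=3$ otherwise. To \emph{split} the cycle $C_q$ is to replace it by disjoint cycles $C_c$ and $C_{q-c}$ on the same nodes. We call $C_c$ the \emph{short} cycle. Splitting preserves all degrees, and $\gcd(c,q)=1$. Fig.~\ref{fig} shows the case $q=7$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[rim/.style={circle,draw,fill=cyan!40,inner sep=2.5pt},hub/.style={circle,draw,fill=red!40,inner sep=2.5pt}]
\node[hub] (g) at (0,0) {};
\node[hub] (h) at (5,0) {};
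\foreach \i in {0,...,6}{
\node[rim] (a\i) at ({1.2*cos(360*\i/7)},{1.2*sin(360*\i/7)}) {};
\node[rim] (b\i) at ({5+1.2*cos(360*\i/7)},{1.2*sin(360*\i/7)}) {};
\draw[gray] (g)--(a\i) (h)--(b\i);}
\draw[very thick] (a0)--(a1)--(a2)--(a3)--(a4)--(a5)--(a6)--(a0);
\draw[very thick] (b0)--(b1)--(b2)--(b0) (b3)--(b4)--(b5)--(b6)--(b3);
\node at (-1.8,0) {$G$};
\node at (3.2,0) {$H$};
\end{tikzpicture}
\caption{\textbf{An unequal split.} The two graphs have the same computation trees. In a common cover with $N$ sheets, the bold triangle of $H$ has $3N$ preimages. They form cycles that also cover the bold $7$-cycle of $G$, so $7\mid N$. Proposition \ref{construct} attains $N=7$.}
\label{fig}
\end{figure}

\paragraph{Dense graphs.} Take one cycle for each prime-power factor of $g(n)$, and join different cycles by all possible edges. The degree of a node then identifies its cycle, so no nodes are spent on marking or connecting the cycles. Splitting all of them forces $g(n)$ to divide the number of sheets. The factors $2,3,4,5$ are too small to split, but eventually they do not occur.

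\begin{lemma}\label{factors}
If $n\ge10^{10}$, then every prime-power factor of $g(n)$ is at least $7$, and $g(n)\ge2n^2$.
\end{lemma}

\begin{proposition}\label{dense}
For every $n$ we have $\lambda(n)\ge n\,g(n)/60$. For $n\ge10^{10}$ and every integer $t\ge1$ we have $\lambda(n,tn)\ge tn\,g(n)$.
\end{proposition}

\paragraph{Sparse graphs.} The cycles can also be connected by a tree. Fix integers $a_s\ge1$ and $b_s\ge2$ for $s\in[k]$, with $b_s\ge3$ for $s<k$. Assume that the numbers $q_s=b_s^{a_s}$ are pairwise coprime prime powers, each at least $7$. Take a path $w_0,w_1,\dots,w_k$. For each $s\in[k]$, join $w_s$ to the root $\rho_s$ of a complete $b_s$-ary tree of depth $a_s$. Form $G$ by adding a cycle through the $q_s$ leaves of each of these trees, in left-to-right order. Form $H$ by splitting each of these cycles into two cycles on intervals of consecutive leaves, again in left-to-right order.

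\begin{proposition}\label{sparse}
These graphs are planar and equivalent, they have cycle rank $q_1+\dots+q_k$, and $\sh(G,H)\ge q_1\cdots q_k$.
\end{proposition}

\section{Upper bounds for common covers}\label{upper}

We first build a common cover with $L$ or $2L$ sheets over $H$. We then bound $L$ in terms of each size parameter.

\subsection{From Types to Ports}

A node of a common cover lies over a pair $(u,v)$ of nodes of equal type, and it matches the edges at $u$ with those at $v$. Leighton's construction numbers the $d_{ij}$ edges that lead to type $j$ and uses all cyclic shifts of this numbering equally often. Its number of sheets is therefore a multiple of every nonzero $n_id_{ij}$. Fewer shifts are needed if the edges are first colored.

\begin{lemma}[see \citealp{deWerra}]\label{color}
Suppose a bipartite graph has all left degrees equal to $ta$ and all right degrees equal to $tb$. Then its edges can be colored with $t$ colors so that each color appears $a$ times at every left node and $b$ times at every right node.
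\end{lemma}

We take $t=\gcd(d_{ij},d_{ji})$ and number the ports separately within each color. Since the remaining degrees $a$ and $b$ are coprime, \eqref{balance} then supplies all the divisibility we need. Edges within one type add a mild parity condition.

\begin{proposition}\label{construct}
Let $G$ and $H$ be equivalent, and let $M$ be a positive multiple of $L$. Suppose that for each type $i$ with $d_{ii}$ odd, the integer $M/n_i$ is even or is at least $d_{ii}$. Then $G$ and $H$ have a common cover with exactly $M|H|$ nodes. In particular, $\sh(G,H)\le2L$ always, and $\sh(G,H)\le L$ if $L\ge|G|^2$.
\end{proposition}

\subsection{Size of the Smallest Common Cover}

Our main result combines Propositions \ref{dense} and \ref{construct}.

\begin{proposition}\label{main}
For every $n\ge10^{10}$,
\[
\lambda(n)=n\,g(n).
\]
More generally, for these $n$ we have $\lambda(n,n')\le n'g(n)$, with equality whenever $n$ divides $n'$. For every $n\ge1$ we have $n\,g(n)/60\le\lambda(n)\le2n\,g(n)$.
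\end{proposition}

We have not optimized the threshold. Some threshold is needed, since $\lambda(2)=2$ while $2g(2)=4$.

Let $\lambda_\Delta(n)$ be defined like $\lambda(n)$, for graphs of maximum degree at most $\Delta$.

\begin{proposition}\label{degree}
For every fixed $\Delta\ge3$, we have $\lambda_\Delta(n)=\Theta\big(n^{1+\pi(\Delta-1)}\big)$.
\end{proposition}

Let $\mu(m)$ be the maximum of $\sh(G,H)$ over equivalent pairs in which $G$ has at most $m$ edges. Let $\nu(r)$ be the supremum over pairs in which $G$ has cycle rank between $2$ and $r$. We exclude rank $1$ because $\sh(C_n,C_3)$ is unbounded.

\begin{proposition}\label{edges}
As $m$ and $r$ tend to infinity,
\[
\log\mu(m)=\Big(\frac1{\sqrt2}+o(1)\Big)\sqrt{m\log m},
\qquad
\log\nu(r)=(1+o(1))\sqrt{r\log r}.
\]
\end{proposition}

The lower bounds in Propositions \ref{degree} and \ref{edges} are attained by planar graphs.

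\paragraph{Comparison with the earlier bound.} The table gives the worst-case number of sheets over $H$. The last column evaluates \eqref{shep} at the largest number of edges that the restriction allows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\textbf{Restriction on $G$} & \textbf{This paper (tight)} & \textbf{Upper bound \eqref{shep}}\\ \hline
$n$ nodes, $n$ large & $g(n)$ & $\exp((2+o(1))\,n\sqrt{\log n})$\\
$n$ nodes, fixed degree $\Delta$ & $\Theta(n^{\pi(\Delta-1)})$ & $\exp(O(\sqrt{n\log n}))$\\
$m$ edges & $\exp((2^{-1/2}+o(1))\sqrt{m\log m})$ & $2\exp(2\sqrt{m\log m})$\\
cycle rank $r\ge2$ & $\exp((1+o(1))\sqrt{r\log r})$ & none
\end{tabular}
\end{center}

\paragraph{Role of the edge coloring.} The coloring removes the factors $d_{ij}$ from Leighton's construction, and this is what makes the exact formula possible. For fixed $\Delta$ it saves only a constant factor. The improvement in that case comes from estimating $L$.

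\paragraph{Analysis.} Proposition \ref{main} uses only $\sum_in_i\le n$. When degrees are bounded, \eqref{balance} shows that only small primes can appear in the ratios $n_i/n_j$.

\begin{lemma}\label{Ldegree}
If $G$ is connected, has $n$ nodes and has maximum degree at most $\Delta$, where $\Delta\ge3$, then $L\le\Delta\,n^{\pi(\Delta-1)}$.
\end{lemma}

For the cycle rank, we show by a charging argument that each odd prime $p$ dividing $L$ but not $\gamma$ uses up about $p$ independent cycles.

\begin{lemma}\label{Lrank}
If $G$ is connected, has minimum degree at least $2$ and has cycle rank $r\ge2$, then
\[
L\le F(r):=4r\,(6r)^{(18r)^{1/3}}\,g\big(r+21\sqrt r\big).
\]
\end{lemma}

Nodes of degree one can be pruned at no cost. The bound in terms of edges then follows from $\min\{n,r\}\le(m+1)/2$.

\subsection{Toward common covers of several graphs}

Any finite family of equivalent graphs has a common cover, by repeated use of Leighton's theorem. With two graphs, a class of $p$ nodes can force one factor $p$ into the number of sheets. We do not know how many such factors it can force when there are more graphs, and we leave the worst-case size for three or more graphs open.

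\begin{thebibliography}{99}
\bibitem[Angluin(1980)]{Angluin} D. Angluin. Local and global properties in networks of processors. In \emph{STOC}, 1980.
\bibitem[Angluin and Gardiner(1981)]{AG} D. Angluin and A. Gardiner. Finite common coverings of pairs of regular graphs. \emph{J. Combin. Theory Ser. B}, 30:184--187, 1981.
\bibitem[Bamberger(2022)]{Bamberger} J. Bamberger. A topological characterisation of Weisfeiler-Leman equivalence classes. arXiv:2206.11876, 2022.
\bibitem[Bass and Kulkarni(1990)]{BK} H. Bass and R. Kulkarni. Uniform tree lattices. \emph{J. Amer. Math. Soc.}, 3:843--902, 1990.
\bibitem[Courcelle(2022)]{Courcelle} B. Courcelle. Unfoldings and coverings of weighted graphs. arXiv:2212.07205, 2022.
\bibitem[de~Werra(1971)]{deWerra} D. de Werra. Balanced schedules. \emph{INFOR}, 9:230--237, 1971.
\bibitem[Garg et~al.(2020)]{GJJ} V. K. Garg, S. Jegelka, and T. Jaakkola. Generalization and representational limits of graph neural networks. In \emph{ICML}, 2020.
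\bibitem[Imrich and Pisanski(2008)]{IP} W. Imrich and T. Pisanski. Multiple Kronecker covering graphs. \emph{European J. Combin.}, 29:1116--1122, 2008.
\bibitem[K\H{o}nig(1916)]{Konig} D. K\H{o}nig. \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. \emph{Math. Ann.}, 77:453--465, 1916.
\bibitem[Krebs and Verbitsky(2015)]{KV} A. Krebs and O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. In \emph{LICS}, 2015.
\bibitem[Landau(1903)]{Landau} E. Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Arch. Math. Phys. (3)}, 5:92--103, 1903.
\bibitem[Leighton(1982)]{Leighton} F. T. Leighton. Finite common coverings of graphs. \emph{J. Combin. Theory Ser. B}, 33:231--238, 1982.
\bibitem[Morris et~al.(2019)]{Morris} C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.
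\bibitem[Neumann(2010)]{Neumann} W. D. Neumann. On Leighton's graph covering theorem. \emph{Groups Geom. Dyn.}, 4:863--872, 2010.
\bibitem[Sato et~al.(2019)]{Sato} R. Sato, M. Yamada, and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. In \emph{NeurIPS}, 2019.
\bibitem[Shepherd(2022)]{Shepherd} S. Shepherd. Two generalisations of Leighton's theorem (with an appendix by G. Gardam and D. J. Woodhouse). \emph{Groups Geom. Dyn.}, 16:743--778, 2022. arXiv:1908.00830.
\bibitem[Woodhouse(2021)]{Woodhouse} D. J. Woodhouse. Revisiting Leighton's theorem with the Haar measure. \emph{Math. Proc. Cambridge Philos. Soc.}, 170, 2021. arXiv:1806.08196.
\bibitem[Xu et~al.(2019)]{Xu} K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\end{thebibliography}

\appendix
\section{Supplementary material}

The proofs appear in the order of the statements.

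\textbf{Proof of Lemma \ref{divide}}
\begin{proof}
Let $\phi:K\to G$ and $\psi:K\to H$ be coverings, where $\psi$ has $N$ sheets. By (T1), $K[S]$ is the full preimage of both $G[S]$ and $H[S]$. So $\phi$ and $\psi$ restrict to coverings of these two graphs by $K[S]$. Since $G[S]$ is connected, the order of each component of $K[S]$ is a multiple of $q$.

Let $C$ be the given component of $H[S]$. Its preimage under $\psi$ is a union of components of $K[S]$, and it has $cN$ nodes. Thus $q\mid cN$, and so $q\mid N$.
\end{proof}

\textbf{Proof of Lemma \ref{factors}}
\begin{proof}
Recall that $g(n)$ is the largest integer whose prime-power factors have sum at most $n$. Suppose one of its factors is $q\le5$, a power of $\ell\in\{2,3,5\}$. Let $7^b$, with $b\ge0$, be the exact power of $7$ dividing $g(n)$.

Suppose $b\ge3$. Divide $7^b$ by $7$, and multiply $q$ by $8$, $9$ or $25$ according as $\ell$ is $2$, $3$ or $5$. The first change lowers the sum by at least $294$, and the second raises it by at most $120$. The product increases, a contradiction. So $7^b\le49$.

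Put $A=368^2$, and suppose some prime-power factor $Q$ is at least $A$. Then $Q$ is neither $q$ nor $7^b$. Delete $Q$, multiply $q$ by the least power of $\ell$ exceeding $\sqrt Q$, and multiply $7^b$ by the least power of $7$ exceeding $\sqrt Q$. The two new factors have sum at most $25\sqrt Q+343\sqrt Q\le Q$. The product again increases, a contradiction.

So the factors are distinct integers below $A$, and their sum is less than $A^2/2$. Doubling $g(n)$ raises this sum by at most $A$. By maximality, $n<A^2/2+A<10^{10}$. This proves the first claim.

For the second, let $y$ be the least odd integer with $y\ge n/4$. The integers $y,y+1,y+2$ are pairwise coprime and have sum at most $n$. Hence $g(n)\ge n^3/64\ge2n^2$.
\end{proof}

\textbf{Proof of Proposition \ref{dense}}
\begin{proof}
Let $q_1,\dots,q_k$ be the prime-power factors of $g(n)$ that are at least $7$, and let $P$ be their product. The omitted factors have product at most $4\cdot3\cdot5$, so $P\ge g(n)/60$. For $n\ge10^{10}$, Lemma \ref{factors} gives $P=g(n)$. If $k=0$, then $n<10^{10}$, and the pair $G=H=K_n$ proves the claim. Assume $k\ge1$.

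Partition $n$ nodes into sets $X_0,X_1,\dots,X_k$ with $|X_s|=q_s$ for $s\ge1$; the set $X_0$ may be empty. In $G$, put a clique on $X_0$, a cycle on each other $X_s$, and all edges between different sets. Obtain $H$ by splitting each of the $k$ cycles.

At least two of the sets are nonempty. Otherwise $g(n)=q_1=n\ge7$, whereas $2$ and the largest odd integer at most $n-2$ give $g(n)\ge2n-6>n$. So both graphs are connected. They are equivalent by (T3), with one cell for the two copies of each nonempty $X_s$.

In both graphs, nodes of $X_0$ have degree $n-1$, and nodes of $X_s$ have degree $n-q_s+2$ for $s\ge1$. These degrees are distinct. Apply Lemma \ref{divide} to the set $S$ of types of degree $n-q_s+2$ and the short cycle in $X_s$. It gives $q_s\mid\sh(G,H)$ for each $s\ge1$. Hence $\cov(G,H)\ge nP$.

Now let $t\ge2$. Choose an edge $ww'$ of $H$ inside $X_1$ but not on its short cycle. Take copies of $H-ww'$ indexed by $\Z_t$, and join $w$ in copy $h$ to $w'$ in copy $h+1$ for every $h$. The resulting graph $H_t$ covers $H$. It is connected because $ww'$ lies on a cycle of $H$, and it is equivalent to $G$ by (T1). For each set $S$ used above, a copy of the short cycle is still a component of $H_t[S]$. Lemma \ref{divide} gives $\cov(G,H_t)\ge tnP$.
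\end{proof}

\textbf{Proof of Proposition \ref{sparse}}
\begin{proof}
Each graph consists of a spanning tree and $\sum_sq_s$ further edges, which gives the cycle rank. For planarity, place the leaves of the $k$ attached trees in order on a horizontal line, and draw the spanning tree above it. Each added cycle is a segment of the line closed by an arc below it. Equivalence follows from (T3), with one cell for the two copies of each $w_s$, and one for the two copies of each level of each attached tree.

The graphs share a node set. Call a subset $X$ \emph{recognizable} if there is a set $S$ of types such that, in both graphs, $X$ is exactly the set of nodes with type in $S$. Recognizable sets are closed under Boolean operations, and the nodes of a given degree form a recognizable set. By (T2), if $X$ is recognizable and has the same set of neighbors in both graphs, then that set is recognizable.

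The node $w_0$ is the only node of degree one, and its only neighbor is $w_1$. So $\{w_0\}$ and $\{w_1\}$ are recognizable. For $1\le s<k$, the neighbors of $w_s$ other than $w_{s-1}$ are $\rho_s$ and $w_{s+1}$. The first has degree $b_s+1\ge4$, and the second has degree at most $3$. For $s=k$, the only such neighbor is $\rho_k$. By induction, every $\{w_s\}$ and $\{\rho_s\}$ is recognizable.

Each further level of the $s$-th tree consists of the neighbors of the preceding level, with the level before that (or $w_s$) removed. So the set of leaves of this tree is recognizable. It induces $C_{q_s}$ in $G$ and the split cycle in $H$. Lemma \ref{divide} gives $q_s\mid\sh(G,H)$, and the $q_s$ are pairwise coprime.
\end{proof}

\textbf{Proof of Lemma \ref{color}}
\begin{proof}
Divide each left node into $a$ nodes of degree $t$, and each right node into $b$ nodes of degree $t$. The edges of a $t$-regular bipartite graph can be partitioned into $t$ perfect matchings \citep{Konig}. Use these matchings as the colors, and undo the division.
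\end{proof}

\textbf{Proof of Proposition \ref{construct}}
\begin{proof}
Let $V_i$ and $W_i$ be the sets of nodes of type $i$ in $G$ and $H$. Let $Y_i$ be a set of size $y_i=M/n_i$. The node set of the cover $K$ is
\[
\bigsqcup_i V_i\times W_i\times Y_i,
\]
which has $\sum_iM|W_i|=M|H|$ elements. The projections to the first two coordinates are surjective and preserve features. We add edges for each pair of types separately. It suffices to check that the new edges at any node $(u,v,\cdot)$ project bijectively onto the edges at $u$, and onto the edges at $v$, that belong to this pair of types.

\emph{Edges between distinct types.} Consider each unordered pair of types $i\ne j$ with $d_{ij}>0$ once. Write $d_{ij}=ta$ and $d_{ji}=tb$ with $\gcd(a,b)=1$. By \eqref{balance}, $n_ia=n_jb$, and so $y_ib=y_ja$. Therefore $y_i=ah$ and $y_j=bh$ for an integer $h$. For this pair of types only, identify $Y_i$ with $\Z_a\times[h]$ and $Y_j$ with $\Z_b\times[h]$.

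Use Lemma \ref{color} to color the edges between $V_i$ and $V_j$, and those between $W_i$ and $W_j$, with colors in $[t]$. At each node of type $i$, number the $a$ edges of each color by $\Z_a$. At each node of type $j$, number the $b$ edges of each color by $\Z_b$. Each edge $e$ now has two port numbers, $\alpha(e)\in\Z_a$ and $\beta(e)\in\Z_b$.

For all edges $e=uu'$ of $G$ and $f=vv'$ of $H$ of the same color, with $u$ and $v$ of type $i$, and for all $z\in[h]$, join
\[
\big(u,v,(\alpha(f)-\alpha(e),z)\big)\quad\text{to}\quad\big(u',v',(\beta(f)-\beta(e),z)\big).
\]
The new edges at a node $(u,v,(\sigma,z))$ with $u\in V_i$ correspond to the pairs of equally colored edges $e$ at $u$ and $f$ at $v$ with $\alpha(f)=\alpha(e)+\sigma$. Each $e$ lies in exactly one such pair, and so does each $f$. The same argument with $\beta$ applies on the other side.

\emph{Edges within a type.} Let $d=d_{ii}>0$. The sets $V_i$ and $W_i$ induce $d$-regular graphs. We give three ways to put the required edges on $V_i\times W_i\times Y$, for a block $Y\subseteq Y_i$.

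(i) \emph{$|Y|=1$ and $d$ is even.} Orient each component of the two regular graphs along an Euler tour. Apply Lemma \ref{color} to the bipartite graph of tails and heads. This colors the arcs with $d/2$ colors so that each node has one outgoing and one incoming arc of each color. With $Y=\{z\}$, join $(u,v,z)$ to $(u',v',z)$ whenever $u\to u'$ and $v\to v'$ have the same color. At $(u,v,z)$, each edge at $u$ is paired with the unique edge at $v$ of the same color and direction, and conversely.

(ii) \emph{$|Y|=2$.} Replace each edge by two opposite arcs, and color the arcs in the same way with $d$ colors. With $Y=\{z,z'\}$, join $(u,v,z)$ to $(u',v',z')$ whenever $u\to u'$ and $v\to v'$ have the same color. At a node with last coordinate $z$, this pairs the outgoing arcs by color. At a node with last coordinate $z'$, it pairs the incoming arcs by color.

(iii) \emph{$|Y|=d$.} Identify $Y$ with $\Z_d$. Each node $u$ of either regular graph numbers its neighbors $u'$ bijectively by $\alpha(u,u')\in\Z_d$. For all ordered adjacent pairs $(u,u')$ in $V_i$ and $(v,v')$ in $W_i$, join
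\[
\big(u,v,\alpha(v,v')-\alpha(u,u')\big)\quad\text{to}\quad\big(u',v',\alpha(v',v)-\alpha(u',u)\big).
\]
Reversing both pairs gives the same edge. At $(u,v,\sigma)$, the equation $\alpha(v,v')=\alpha(u,u')+\sigma$ pairs the neighbors $u'$ and $v'$ bijectively.

If $d$ is even, partition $Y_i$ into blocks of size $1$. If $d$ is odd and $y_i$ is even, use blocks of size $2$. If both are odd, then $y_i\ge d$ by assumption, and we use one block of size $d$ and $(y_i-d)/2$ blocks of size $2$. This completes the construction of $K$.

The choice $M=2L$ always satisfies the hypothesis. If $L\ge|G|^2$, then $L/n_i\ge|G|>d_{ii}$ for all $i$, so $M=L$ satisfies it too.
\end{proof}

\textbf{Proof of Proposition \ref{main}}
\begin{proof}
Let $G$ and $H$ be equivalent, with $|G|\le n$. Since $\sum_in_i\le n$, we have $L\le g(n)$. Proposition \ref{construct} gives $\sh(G,H)\le2g(n)$.

Let $n\ge10^{10}$. If $L\ge n^2$, then $\sh(G,H)\le L\le g(n)$. Otherwise, $\sh(G,H)\le2L<2n^2\le g(n)$ by Lemma \ref{factors}. Multiplying by $|H|$ gives the upper bounds. The lower bounds are Proposition \ref{dense}.
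\end{proof}

\textbf{Proof of Proposition \ref{degree}}
\begin{proof}
Put $k=\pi(\Delta-1)$. Proposition \ref{construct} and Lemma \ref{Ldegree} give $\lambda_\Delta(n)\le2\Delta\,n^{k+1}$.

For the lower bound, let $b_1>\dots>b_k=2$ be the primes below $\Delta$. Let $q_s$ be the largest power of $b_s$ that is at most $n/(3k)$. Then $q_s>n/(3k\Delta)$, so $q_s\ge7$ for large $n$. The graphs of Proposition \ref{sparse} have maximum degree $b_1+1\le\Delta$. For large $n$ they have at most $k+1+2\sum_sq_s\le n$ nodes. Since $|H|\ge q_1$,
\[
\cov(G,H)\ge|H|\,q_1\cdots q_k\ge\Big(\frac{n}{3k\Delta}\Big)^{k+1}.\qedhere
\]
\end{proof}

\textbf{Proof of Proposition \ref{edges}}
\begin{proof}
\emph{Lower bounds.} Let $x\ge10^{10}$ be an integer, and let $q_1,\dots,q_k$ be the prime-power factors of $g(x)$. They are distinct and have sum at most $x$, so $k\le\sqrt{2x}$. By Lemma \ref{factors}, we may apply Proposition \ref{sparse} with $a_s=1$ and $b_s=q_s$. The resulting pair has $\sh(G,H)\ge g(x)$. The graph $G$ has cycle rank between $7$ and $x$, and it has $2k+2\sum_sq_s\le2\sqrt{2x}+2x$ edges. Thus, for large $r$ and $m$,
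\[
\nu(r)\ge g(r),\qquad \mu(m)\ge g\big(\lfloor m/2-\sqrt m\rfloor\big).
\]
Both lower bounds now follow from \eqref{landau}.

\emph{Pruning.} Let $G$ and $H$ be equivalent. Suppose that $G$ has at least three nodes and has a node of degree one. The same degrees occur in $H$, so in both graphs every node of degree one is adjacent to a node of larger degree. Delete all nodes of degree one from both graphs, and give each remaining node its old type as its feature. The new graphs are connected, are equivalent by (T3), and have the same cycle ranks as before.

Any common cover of the new pair extends to a common cover of the old pair with the same number of sheets. To see this, attach $d_{ij}$ leaves of type $j$ to each node with feature $i$, for every old type $j$ of degree one. Map them bijectively onto the corresponding leaves in $G$ and in $H$, and restore the old features.

\emph{Upper bounds.} Let $G$ have $n$ nodes, at most $m$ edges and cycle rank $r$. Prune for as long as possible. If $r\ge2$, we reach minimum degree at least $2$. Proposition \ref{construct} and Lemma \ref{Lrank} then give $\sh(G,H)\le2F(r)$. The function $F$ is nondecreasing, and \eqref{landau} gives $\log F(r)=(1+o(1))\sqrt{r\log r}$. This proves the bound on $\nu$.

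If $r\le1$, pruning ends at a cycle or at a graph with at most two nodes. Proposition \ref{construct} and Lemma \ref{Ldegree} with $\Delta=3$ give $\sh(G,H)\le6n\le6(m+1)$. If $r\ge2$, we also have $\sh(G,H)\le2g(n)\le2F(n)$. Since $n+r\le m+1$, it follows that
\[
\sh(G,H)\le2F(\min\{n,r\})\le2F\big((m+1)/2\big).
\]
This proves the bound on $\mu$.
\end{proof}

\textbf{Proof of Lemma \ref{Ldegree}}
\begin{proof}
Call distinct types $i,j$ adjacent if $d_{ij}>0$. Since $G$ is connected, any two types are joined by a path $i_0,\dots,i_h$ of distinct types. By \eqref{balance},
\[
\frac{n_{i_h}}{n_{i_0}}=\prod_{e=0}^{h-1}\frac{d_{i_ei_{e+1}}}{d_{i_{e+1}i_e}}.
\]
An interior type of the path has neighbors of two different types. So every $d_{ij}$ in this product is less than $\Delta$, except possibly $d_{i_0i_1}$ in the numerator and $d_{i_hi_{h-1}}$ in the denominator, which are at most $\Delta$.

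Hence a prime $p>\Delta$ has the same exponent in all the $n_i$, and does not divide $L/\gamma$. If $\Delta$ is prime, its exponents differ by at most one, so it divides $L/\gamma$ at most once. For a prime $p<\Delta$, the power of $p$ in $L/\gamma$ divides some $n_i/\gamma$, and so is at most $n/\gamma$. Since $\pi(\Delta-1)\ge1$,
\[
L\le\gamma\,\Delta\,(n/\gamma)^{\pi(\Delta-1)}\le\Delta\,n^{\pi(\Delta-1)}.\qedhere
\]
\end{proof}

\textbf{Proof of Lemma \ref{Lrank}}
\begin{proof}
Let $\delta_i=\sum_jd_{ij}$ be the degree of type $i$, and let $B=\{i:\delta_i\ge3\}$. Summing degrees gives
\begin{equation}\label{euler}
\sum_{i\in B}n_i(\delta_i-2)=2(r-1).
\end{equation}
In particular, $B$ is nonempty and $\gamma\le2r$.

\emph{Step 1: the prime-power factors of $L$ have sum at most $6r$.} We claim that each $n_j$ divides a nonzero number $n_id_{ii'}$ with $i\in B$. This is clear for $j\in B$. Otherwise, take a shortest path of adjacent types $i_0,\dots,i_h=j$ with $i_0\in B$. Each interior type has degree two, so its nodes have exactly one neighbor of the preceding type and one of the next. By \eqref{balance}, the number of edges between consecutive types is therefore constant along the path. It equals $n_{i_0}d_{i_0i_1}$ at the start and $n_jd_{ji_{h-1}}$ at the end, which proves the claim.

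So $L$ divides the least common multiple of these numbers. By \eqref{euler} and $\delta_i\le3(\delta_i-2)$, their sum is $\sum_{i\in B}n_i\delta_i\le6r$. Step 1 follows.

Let $\mathcal P$ be the set of odd primes that divide $L$ but not $\gamma$, and let $k=|\mathcal P|$. Step 1 gives $k\le\sqrt{12r}$.

\emph{Step 2: $\sum_{p\in\mathcal P}p\le r+6k$.} Give each type $i\in B$ a list of \emph{entries}: one entry $n_i$, and one entry $\min\{n_i,2\}\,d_{ij}$ for each $j$ with $d_{ij}>0$. The entries of $i$ have sum
\begin{equation}\label{budget}
n_i+\min\{n_i,2\}\,\delta_i\le n_i(\delta_i-2)+6.
\end{equation}
For $n_i=1$ this inequality is immediate, and for $n_i\ge2$ it is equivalent to $(n_i-2)(\delta_i-3)\ge0$.

Fix $p\in\mathcal P$ and let $S=\{j:p\mid n_j\}$. This is a nonempty proper subset of the types. Call $(i,j)$ a \emph{boundary pair} if $i\notin S$, $j\in S$ and $d_{ij}>0$. There is at least one, since $G$ is connected. For each boundary pair, \eqref{balance} gives $p\mid d_{ij}$. Hence $i\in B$, and $p$ divides the entry of $i$ indexed by $j$. There are two cases.
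\begin{itemize}
\item There are at least two boundary pairs, or $S$ meets $B$. Then $p$ divides two different entries. Choose two, and charge $p$ to each.
\item There is only one boundary pair $(i,j)$, and every type in $S$ has degree two. The number of edges leaving $G[S]$ is then $n_id_{ij}$. It is even, because all nodes of $G[S]$ have even degree in $G$. So $2p$ divides the entry $\min\{n_i,2\}\,d_{ij}$. Charge $2p$ to this entry.
\end{itemize}
An odd entry receives at most the sum of its distinct prime divisors. An even entry receives at most twice the sum of its distinct odd prime divisors. In either case the total charge is at most the entry itself. At most $2k$ types have a charged entry. Summing \eqref{budget} over these types and using \eqref{euler}, we obtain
\[
2\sum_{p\in\mathcal P}p\le2(r-1)+12k.
\]

\emph{Step 3: the product.} Each prime-power factor of $L$ is a prime in $\mathcal P$, a prime dividing $\gamma$, the number $2$, or a power with exponent at least two. Since $6k\le21\sqrt r$, Step 2 shows that the factors of the first kind have product at most $g(r+21\sqrt r)$. Those of the second and third kinds have product at most $2\gamma\le4r$. If there are $h$ factors of the last kind, their sum is at least $1^2+\dots+h^2\ge h^3/3$. By Step 1, $h\le(18r)^{1/3}$, and each of them is at most $6r$. Multiplying these bounds gives $L\le F(r)$.
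\end{proof}

\end{document}
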